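# What Finite Models Converge to – an Elementary Extension of the Skolem Chase for Sticky and Frontier-Guarded Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gogacz and Marcinkowski proved Finite Controllability of Sticky Datalog$^\exists$ using a sequence of finite models which, as far as conjunctive queries can tell, converges to the Chase. We ask what the limit of such a sequence is. We show that, for each sticky or frontier-guarded theory (of single-head, constant-free rules) and each database, the Skolem Chase maps onto a sequence of finite models whose inverse limit is an elementary extension of it. In consequence, over models in which every element is the image of an element of the Chase, Finite Controllability holds for all negation-free first-order queries, with any alternation of quantifiers. The smallest countermodels of this kind can have non-elementary size.

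## 1 Introduction

A database $\mathbb D$ and a theory $\mathcal T$, consisting of tuple generating dependencies (TGDs) and Datalog rules, have a canonical model, the Chase. It is usually infinite, while the databases it describes are meant to be finite. In [GM17] Gogacz and Marcinkowski build, for a joinless theory in a normal form, finite models $M_1,M_2,\ldots$, each an image of the next one and of the Chase. A conjunctive query is true in all of them only if it is true in the Chase, and in this sense they converge to it.

But such a sequence has an actual limit, its inverse limit, and this is a much bigger structure than the Chase. **How close to the Chase can this limit be, and for which queries does the convergence hold?** As far as we know, this has not been asked.

Consider the database $\{E(c,d)\}$ and the rule $E(x,y)\Rightarrow\exists z\,E(y,z)$. The Chase is an infinite path, and its finite approximations are longer and longer lassos. Each lasso has a point with two predecessors, so first-order logic tells it from the Chase. In the limit this defect disappears. We get the original path together with many two-way infinite paths, and no first-order formula notices the difference. We show that this is a general phenomenon.

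Three logics will concern us.

**Sticky Datalog$^\exists$** [CGP10]. We use the formulation of [GM17]. A theory is sticky if some positions of its predicates can be declared *immortal* so that each rule satisfies:

> (S) A variable which occurs in the body in an immortal position, or more than once, occurs in the head in an immortal position.

**Joinless Logic** [GM17]. No variable occurs twice in a body. These are the theories that are sticky with no immortal positions.

**Frontier-guarded Datalog$^\exists$** [BLMS11]. The *frontier* of a rule consists of the variables shared by its body and its head. It must be empty or contained in one atom of the body, the *guard*. This logic includes linear and guarded rules.

We also need two semantic notions.

**Finite Controllability (FC).** A theory is FC if, for each database, each union of conjunctive queries (UCQ) that is false in the Chase is false in some finite model.

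**Closed domains and closed worlds.** A query like $\forall x\exists y\,E(x,y)$ is of little use if models may contain arbitrary extra elements. The theory of incomplete information has standard remedies for this [IL84, GLS13]. A homomorphism $M\to M'$ is *onto* if each element of $M'$ is an image. It is *strong onto* if, in addition, each atom of $M'$ is the image of an atom. A model of $\mathcal T,\mathbb D$ is a *closed-domain model* if the Chase has an onto homomorphism to it. It is a *closed-world model* if the Chase has a strong onto homomorphism to it.

*Positive* sentences, built from atoms and equalities by $\wedge,\vee,\exists,\forall$, are preserved under onto homomorphisms. For strong onto homomorphisms one may also use quantifiers $\forall\bar y\,(R(\bar y)\Rightarrow\ldots)$, where $\bar y$ are distinct variables [GLS13].

Unlike FC, these two notions of a model depend on the variant of the chase. **In this paper $Chase$ is the Skolem chase.**

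**Previous works.** FC was proved for inclusion dependencies in [Ros11], for guarded rules in [BGO14], and for joinless and sticky rules in [GM17]. For frontier-guarded rules it follows from [BtCS15]. It was later extended to shy, sticky-join and several hybrid classes [ALM17, GMP18], and it fails for bounded treewidth rule sets [OT26]. All these results concern the open world, where every model counts.

The closest model-theoretic result we know is Malcev's analysis of locally free algebras [Mal71], recently redone with games in [CJKS26]. When $Chase$ is simply a whole term algebra, the elementarity in Theorem 2 essentially follows from it and from our Lemma 15. In general, however, $Chase$ contains only those terms that the rules, with their joins, happen to generate. Free objects also need not behave this way: a positive sentence can distinguish a free lattice from its profinite-bounded completion [NP23].

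**Our contribution.** The result for databases is:

**Theorem 1.** *Let $\mathbb D$ be a database and $\varphi$ a first-order sentence.*

1. *Suppose $\mathcal T$ is sticky or frontier-guarded, and $\varphi$ is preserved under onto homomorphisms. Then $\varphi$ is true in all finite closed-domain models iff it is true in all closed-domain models iff it is true in $Chase$.*
2. *Suppose $\mathcal T$ is joinless or frontier-guarded, and $\varphi$ is preserved under strong onto homomorphisms. Then the same holds for closed-world models.*

For UCQs, part 1 gives both FC theorems of [GM17], and our proof does not use them. Theorem 1 is a consequence of our answer to the question about the limit:

**Theorem 2.** *Let $\mathcal T$ be sticky or frontier-guarded and let $\mathbb D$ be a database. There are finite models $M_1,M_2,\ldots$ of $\mathcal T,\mathbb D$, onto homomorphisms $q_n:Chase\to M_n$, and homomorphisms $M_{n+1}\to M_n$ commuting with them, such that*
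$$a\mapsto (q_n(a))_n$$
*is an elementary embedding of $Chase$ into $M_\infty=\varprojlim M_n$. If $\mathcal T$ is joinless or frontier-guarded, then the $q_n$ can be chosen strong onto.*

Thus $Chase$ and $M_\infty$ agree on all first-order formulas, with negation, and with parameters from $Chase$.

In Section 11 we show that Theorem 1.1 fails for some FC theories, that Theorem 1.2 fails for some sticky theories, and that queries with inequalities cannot be allowed. We also show that the convergence can be very slow. Let $tow(0)=1$ and $tow(k+1)=2^{tow(k)}$.

**Theorem 3.** *For a fixed joinless theory and a fixed database, there are positive sentences $\varphi_k$ of length $2^{O(k)}$ which are false in $Chase$ but true in each closed-domain model with fewer than $tow(k)$ elements.*

From [GM17] we take parenthood atoms, colored histories, and the idea of paying one generation of history for passing to parents. Our Copying Lemma descends from their Lemma About the Future. Running Skolemized rules on a finite set of truncated terms is the method of [Ros11, BGO14]. Two things must be added. To keep $q_n$ onto in the presence of joins, we let different elements remember different numbers of generations. To handle negation, we describe *all* matches of a query over a tuple by terms over boundedly many ancestors of this tuple.

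**Open problem.** Does the first part of Theorem 2 hold for all theories with the bounded derivation depth property? This would be a strong form of the BDD/FC conjecture of [GM13].

**Outline of the paper.** Section 2 fixes the notation, and Section 3 derives Theorem 1 from Theorem 2. Sections 4–9 prove Theorem 2 for sticky theories. Section 10 reduces the frontier-guarded case to the joinless one. Section 11 contains the negative results.

## 2 Preliminaries

As in [GM17], a *rule* has a conjunction of atoms as its body, one atom as its head, and no constants. A TGD has one existential variable and a Datalog rule has none. All other variables of the head occur in the body. A *theory* is a finite set of rules.

A *database* is a finite set of atoms, and its elements are called *constants*. Sentences may mention constants, and homomorphisms fix them. A set of atoms is also seen as a structure, whose elements are the arguments of these atoms. We assume that $Chase$ has at least one element. By $M|S$ we mean the substructure of $M$ induced on $S$.

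The elements of $\varprojlim M_n$ are the sequences $(a_n)_n$ in which each $a_{n+1}\in M_{n+1}$ is mapped to $a_n\in M_n$. An atom is true there if it is true in each coordinate.

Give each TGD, with frontier $\bar y$, its own function symbol $f$ of arity $|\bar y|$. A *symbol* is a function symbol or a constant, and an *algebra* is a set with an interpretation of all symbols. A set of atoms over an algebra $A$ is *closed* if it contains $\mathbb D$ and is closed under the rules, with the existential variable read as $f(\bar y)$. A closed set is a model of $\mathcal T,\mathbb D$.

Let $L(A)$ be the least closed set over $A$. A homomorphism of algebras $A\to B$ maps $L(A)$ into $L(B)$. If $H$ is the algebra of ground terms, then
$$Chase=L(H).$$

**A remark about notations.** The term $t=g(t_1,\ldots,t_r)$ has *top symbol* $g$ and *parents* $t.1=t_1,\ldots,t.r=t_r$. A *path* $\pi$ is a finite sequence of numbers. By $t.\pi$ we denote the ancestor of $t$ reached by following $\pi$, if there is one.

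## 3 From the limit to Finite Controllability

Here we prove Theorem 1, assuming Theorem 2. We use the known fact that a profinite structure is a retract of an ultraproduct of finite ones [MM07], and include its short proof.

**Lemma 4.** *Let the $M_n$ be as in Theorem 2, and let $\varphi$ be preserved under strong onto homomorphisms. If $Chase\not\models\varphi$, then $M_n\not\models\varphi$ for all but finitely many $n$.*

*Proof:* Suppose $\{n:M_n\models\varphi\}$ is infinite. Let $\mathcal U$ be a non-principal ultrafilter containing this set. The ultraproduct $M^*=\prod M_n/\mathcal U$ satisfies $\varphi$.

For a sequence $(a_n)_n$ with $a_n\in M_n$, and for each $m$, let $b_m$ be the element of the finite structure $M_m$ to which $\mathcal U$-almost all $a_n$ are mapped. Sending the class of $(a_n)_n$ to $(b_m)_m$ defines a homomorphism $\rho:M^*\to M_\infty$.

The map sending an element of $M_\infty$ to its own class in $M^*$ is also a homomorphism, and $\rho$ undoes it. So $\rho$ is strong onto, and $M_\infty\models\varphi$. By Theorem 2, $Chase\models\varphi$. $\Box$

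In both parts of Theorem 1, $\varphi$ is preserved under strong onto homomorphisms. If it is false in $Chase$, then some $M_n$ is a finite countermodel of the required kind. If it is true in $Chase$, then by preservation it is true in all models of this kind. This proves Theorem 1. $\Box$

## 4 One simplification and the plan of the proof

Replace each TGD $\Phi\Rightarrow\exists z\,Q$, with frontier $\bar y$ and function symbol $f$, by the two rules
$$\Phi\Rightarrow\exists z\,P_f(z,\bar y),\qquad P_f(z,\bar y)\Rightarrow Q,$$
where $P_f$ is a fresh predicate. Its first position is mortal. The position of $y_i$ is immortal iff $y_i$ occurs in an immortal position of $Q$.

This preserves each of our three logics. The old $Chase$ is a reduct of the new one, with the same elements, and the conclusions of Theorem 2 pass to reducts. So **from now on $\mathcal T$ has this form.** Let $w\ge2$ bound the arities of its predicates.

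We call $P_f(a,\bar p)$ a *parenthood atom of $a$*. In $L(A)$ it implies $a=f(\bar p)$. A non-constant element has exactly one parenthood atom in $Chase$. Over a finite algebra it may have many.

**In Sections 5–9 the theory is sticky**, with a fixed choice of immortal positions, which is empty if the theory is joinless. Section 5 provides a tool for copying derivations from one algebra to another. We use it twice. In Section 7 we copy from $M_n$ to $Chase$, which will show that the limit contains no new finite configurations. In Section 9 we copy from $Chase$ to an algebra of terms with variables, which will show that the limit has all the witnesses it should have.

## 5 Only the immortals matter

An *immortal argument* of an atom is one that occurs there in an immortal position. By (S), when a rule is applied, all immortal arguments of the body atoms become immortal arguments of the head.

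**Definition 5.** A set $S$ of elements of $L(A)$ is *supported* if each non-constant member of $S$ has a parenthood atom in $L(A)$ whose immortal arguments are in $S$.

**Lemma 6.** *The immortal arguments of any atom of $L(A)$ form a supported set. Any $k$ elements of $L(A)$ lie in a supported set of size at most $wk$.*

*Proof:* We claim that each non-constant argument $a$ of an atom $\alpha$ has a parenthood atom whose immortal arguments are immortal in $\alpha$. Use induction on the derivation of $\alpha$. Either $\alpha$ is itself a parenthood atom of $a$, or $a$ comes from a body atom, whose immortal arguments $\alpha$ inherits.

This gives the first statement. For the second, pick an atom for each of the $k$ elements and take all arguments of these atoms. $\Box$

**Definition 7.** Fix algebras $A$ and $B$, a closed set $K$ over $B$, and a subalgebra $Z\subseteq A\times B$. Let $\lambda$ be a partial function from $A$ to $B$.

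A *$\lambda$-copy* of an atom $R(a_1,\ldots,a_r)$ is an atom $R(b_1,\ldots,b_r)\in K$ such that $(a_i,b_i)\in Z$ for each $i$, and $b_i=\lambda(a_i)$ whenever $a_i\in Dom(\lambda)$.

We call $\lambda$ *good* if it fixes the constants in its domain and if, for each $a\in Dom(\lambda)$, each parenthood atom of $a$ in $L(A)$ has a $\lambda$-copy.

**Lemma 8 (Copying Lemma).** *If $\lambda$ is good, then each atom of $L(A)$ whose immortal arguments are in $Dom(\lambda)$ has a $\lambda$-copy.*

*Proof:* We use induction on the derivation. An atom of $\mathbb D$ is its own copy. Parenthood atoms of elements of $Dom(\lambda)$ have copies by assumption.

Let $\alpha$ be any other atom as in the Lemma, derived by a rule under a valuation $v$. By (S), the immortal arguments of the body atoms are in $Dom(\lambda)$, so each body atom has a copy. If a variable $x$ occurs more than once in the body, then $v(x)\in Dom(\lambda)$, again by (S). So all occurrences of $x$ receive the same value $\lambda(v(x))$ in these copies.

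The copies therefore define a valuation $v'$ satisfying the body in $K$. The head under $v'$ belongs to $K$, and it is a copy of $\alpha$. Only a newly born argument $f(v(\bar y))$ needs checking. It is not in $Dom(\lambda)$, and the pair $(f(v(\bar y)),f(v'(\bar y)))$ is in $Z$ because $Z$ is a subalgebra. $\Box$

## 6 The models $M_n$

Identifying elements creates joins that were not there in $Chase$, and these false joins give birth to new elements. We want each such element to be indistinguishable from a legitimate one. So an element born after a join will remember less than the elements that were joined. Ranks keep track of this.

**Definition 9.** The *rank* of a constant is $0$, and
$$rk(f(t_1,\ldots,t_r))=\min\bigl(w,\ \max_i\,(rk(t_i)+\varepsilon_i)\bigr).$$
Here $\varepsilon_i=1$ if the position of the $i$-th parent in $P_f$ is immortal, $\varepsilon_i=0$ otherwise, and an empty maximum is $0$.

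The *$j$-color* of a term $t$ is the least natural number that is not the $j$-color of any $t.\pi$ with $1\le|\pi|\le j$. We write $s\sim_jt$ if, for each $|\pi|\le j$, the terms $s.\pi$ and $t.\pi$ are both undefined or have the same top symbol and the same $j$-color.

Finally, $s\equiv_0t$ means that $rk(s)=rk(t)$. And $s\equiv_{j+1}t$ means that $s\sim_{j+1}t$ and that the respective parents of $s$ and $t$ are $\equiv_j$-equivalent.

**Lemma 10.**

- (a) *Each $\equiv_j$ is a congruence of finite index on $H$, and $\equiv_{j+1}$ refines $\equiv_j$.*
- (b) *If $s\equiv_{j+1}t$, then $s$ and $t$ have the same top symbol and $\equiv_j$-equivalent respective parents.*
- (c) *If $1\le|\pi|\le j$, then $t\not\equiv_jt.\pi$.*

*Proof:* Claims (b) and (c) follow from the definition. There are finitely many $j$-colors, and the color of a term is determined by the colors of its proper ancestors within distance $j$. So $\sim_j$ is a congruence of finite index, and so is $\equiv_0$.

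Suppose $\equiv_j$ is a congruence of finite index. By (b), $\equiv_{j+1}$ refines it. So $\bar s\equiv_{j+1}\bar t$ (coordinatewise) implies both $\bar s\equiv_j\bar t$ and $f(\bar s)\sim_{j+1}f(\bar t)$. That is, $f(\bar s)\equiv_{j+1}f(\bar t)$. The index of $\equiv_{j+1}$ is clearly finite. $\Box$

**Definition 11.** For $n\ge1$ put $d_n(t)=n+(w-rk(t))\,w^2$. Let $s\approx_nt$ mean that $s\equiv_{d_n(s)}t$. Define
$$A_n=H/{\approx_n},\qquad M_n=L(A_n).$$
When $n$ is fixed, call $s$ and $t$ *$m$-close* if $s\equiv_{\min(m,d_n(s))}t$.

Both relations are equivalences, since each $\equiv_j$ preserves ranks. Both are congruences, since $d_n$ of a parent is at least $d_n$ of its child. Moreover,
$$\equiv_{n+w^3}\ \subseteq\ \approx_n\ \subseteq\ \equiv_n\qquad\text{and}\qquad\approx_{n+1}\ \subseteq\ \approx_n.$$
So $M_n$ is a finite model of $\mathcal T,\mathbb D$. The quotient maps give commuting homomorphisms $q_n:Chase\to M_n$ and $M_{n+1}\to M_n$.

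Rank, top symbol, $d_n$ and $m$-closeness depend only on $\approx_n$-classes, so we apply them to elements of $A_n$ as well. In the same way, $a\equiv_jb$ makes sense for $a\in A_n$ as long as $j\le d_n(a)$.

**Lemma 12.** *If $P_f(a,\bar p)\in M_n$, then $rk(a)<w$, and the immortal arguments of this atom have ranks smaller than $rk(a)$.*

*Proof:* We show, by induction on derivations, that an atom of $M_n$ with an argument of rank $r$ has immortal arguments of all the ranks $0,\ldots,r-1$.

Atoms of $\mathbb D$ have only arguments of rank $0$. For an argument coming from a body atom, use the induction hypothesis and (S). A newly born element of rank $r>0$ has either a parent of rank $r$ or an immortal parent of rank $r-1$. This parent comes from a body atom, so the claim follows here too.

A parenthood atom has fewer than $w$ immortal positions, hence $rk(a)<w$. So $rk(a)$ equals the inner maximum in Definition 9, which exceeds the rank of each immortal parent. $\Box$

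## 7 Lifting from $M_n$ to the Chase

Fix $n$. In this section Definition 7 is used with $A=A_n$, $B=H$ and $K=Chase$, and $Z$ is the set of $m$-close pairs.

**Lemma 13 (Lifting Lemma).** *Let $S$ be a supported set of elements of $M_n$. Suppose $m\ge2|S|$, and $m+w|S|\le d_n(a)$ for each $a\in S$. Then there is a good $\lambda$ with $S\subseteq Dom(\lambda)$.*

The difficulty is that an element of $M_n$ has many parenthood atoms, and their parents agree only on a shorter history. We look for a depth at which, for the elements that interest us, losing one generation makes no difference.

*Proof:* The empty function is good, so assume $S\ne\emptyset$. For each non-constant $a\in S$ choose a parenthood atom $\beta(a)$ whose immortal arguments are in $S$. Let $S^+$ consist of $S$ and all arguments of these atoms. Then $|S^+|\le w|S|$, and $d_n\ge m+w|S|$ on $S^+$.

**Choosing the depth.** The relations $\equiv_m,\ldots,\equiv_{m+w|S|}$ form a refining sequence of $w|S|+1$ partitions of $S^+$. So there is a $j$, with $m<j\le m+w|S|$, such that

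$$\equiv_{j-1}\text{ and }\equiv_j\text{ coincide on }S^+.\tag{$*$}$$

**Ordering the classes.** Choose representatives $a_1,\ldots,a_k\in S$ of the $\equiv_j$-classes meeting $S$. Draw an arrow from $a_i$ to $a_{i'}$ if some parent in $\beta(a_i)$ is $\equiv_j$-equivalent to $a_{i'}$.

Suppose the arrows form a cycle of length $\ell\le|S|$ through $a_i$. Let $\pi$ list the numbers of the parents used along this cycle, and let $t$ be a term in the class $a_i$. Applying Lemma 10(b) $\ell$ times, we get $t.\pi\equiv_{j-\ell}t$. Since $j-\ell\ge\ell$, this contradicts Lemma 10(c). So we may number the representatives so that all arrows lead to smaller indices.

**Constructing $\lambda$.** Let $X_i$ be the set of all elements of $A_n$ that are $\equiv_j$-equivalent to one of $a_1,\ldots,a_i$. We construct good functions $\emptyset=\lambda_0\subseteq\lambda_1\subseteq\ldots\subseteq\lambda_k$, where $\lambda_i$ has domain $X_i$ and is constant on $\equiv_j$-classes.

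If $a_i$ is a constant, it is alone in its class, and we put $\lambda_i(a_i)=a_i$. Otherwise the immortal arguments of $\beta(a_i)$ are parents belonging to $S$, so they lie in $X_{i-1}$. By the Copying Lemma, $\beta(a_i)$ has a $\lambda_{i-1}$-copy $\gamma_i$. Let $\lambda_i$ send the whole class of $a_i$ to the first argument of $\gamma_i$.

We check that $\lambda_i$ is good. Take any atom $P_f(a',\bar p')\in M_n$ with $a'\equiv_ja_{i'}$ for some $i'\le i$. By Lemma 10(b),
$$\beta(a_{i'})=P_f(a_{i'},\bar p),\qquad\text{with }p_l\equiv_{j-1}p'_l\text{ for each }l.$$
We claim that $\gamma_{i'}=P_f(b,b_1,b_2,\ldots)$ is a $\lambda_i$-copy of $P_f(a',\bar p')$.

The respective arguments are $m$-close, because $j-1\ge m$. Also $b=\lambda_i(a')$. Now suppose $p'_l\in X_i$, say $p'_l\equiv_ja_{i''}$. Then $p_l\equiv_{j-1}a_{i''}$, and $(*)$ gives $p_l\equiv_ja_{i''}$. So there is an arrow from $a_{i'}$ to $a_{i''}$, and $i''<i'$. Hence $b_l=\lambda_{i'-1}(p_l)=\lambda_i(p'_l)$, as required.

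Take $\lambda=\lambda_k$. $\Box$

By the Copying Lemma, this $\lambda$ restricts to a homomorphism $M_n|S\to Chase$. By goodness, $\lambda(a)$ is $m$-close to $a$ for each $a\in S$.

**Lemma 14.** *The homomorphism $q_n$ is onto. If $\mathcal T$ is joinless, it is strong onto.*

*Proof:* Let $a$ be a non-constant element of $M_n$, let $\alpha$ be one of its parenthood atoms, and let $S$ be the set of immortal arguments of $\alpha$. By Lemma 6, $S$ is supported, and $|S|<w$.

Put $m=d_n(a)$. By Lemma 12 we have $m\ge w^2\ge2|S|$, and $d_n\ge m+w^2$ on $S$. So the Lifting Lemma applies, and $\alpha$ has a copy in $Chase$. The first argument $b$ of this copy is $d_n(a)$-close to $a$, which means that $q_n(b)=a$.

If $\mathcal T$ is joinless, no atom has immortal arguments. Use the Copying Lemma with the empty function and $m=n+w^3$. Each atom of $M_n$ then has a copy, and $q_n$ maps this copy to it. $\Box$

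## 8 A first look at the limit

Let $\hat H$ be the algebra $\varprojlim A_n$, which is also $\varprojlim H/{\equiv_j}$. Its elements can be represented by sequences of terms $(t_j)_j$ with $t_{j+1}\equiv_jt_j$. The relations $\equiv_j$ and the maps $q_n$ extend to $\hat H$, and distinct elements are separated by some $\equiv_j$. By Lemma 10(b), $H$ is a subalgebra of $\hat H$.

The structure $M_\infty$ lives on a subset of $\hat H$. Its set of atoms is closed, because each $M_n$ is. So it contains $Chase$.

**Lemma 15.** *The algebra $\hat H$ is locally free. That is, each element equals $g(\bar p)$ for exactly one symbol $g$ and one tuple $\bar p$, and no element is its own proper ancestor.*

*Proof:* Let $(t_j)_j$ represent $a$. By Lemma 10(b), the terms $t_1,t_2,\ldots$ have one top symbol $g$, and each sequence $(t_{j+1}.l)_j$ represents an element $p_l$. By Lemma 10(a), $a=g(\bar p)$. Uniqueness follows from Lemma 10(b). So top symbols and the notation $a.\pi$ make sense in $\hat H$.

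If $a=a.\pi$ with $|\pi|=\ell\ge1$, then $t_{2\ell}.\pi\equiv_\ell t_{2\ell}$. This contradicts Lemma 10(c). $\Box$

**Until the end of Section 9, each of the letters $K,K'$ stands for either $Chase$ or $M_\infty$.**

**Lemma 16.** *The atom $P_f(a,\bar p)$ is true in $K$ iff $a$ is an element of $K$ and $a=f(\bar p)$.*

*Proof:* This is clear for $Chase$. For $M_\infty$ the "only if" part holds in each coordinate.

For the "if" part, fix $n$. By Lemma 14 there is an element $t$ of $Chase$ with $t\equiv_{n+w^3+1}a$. By Lemma 10(b), the parenthood atom of $t$ has the same image under $q_n$ as $P_f(a,\bar p)$. So this image is in $M_n$. $\Box$

In particular, ancestors of elements of $K$ are elements of $K$.

**Lemma 17.** *For each finite set $S$ of elements of $M_\infty$, there is an injective homomorphism $M_\infty|S\to Chase$.*

*Proof:* Choose $m\ge2w|S|$ such that $\equiv_m$ separates the elements of $S$, and choose $n>m+w^2|S|$. By Lemma 6, $q_n(S)$ lies in a supported set of size at most $w|S|$. Let $\lambda$ be given by the Lifting Lemma for this set. Then $\lambda\circ q_n$ is a homomorphism on $M_\infty|S$. It is injective because $\lambda(q_n(a))\equiv_ma$. $\Box$

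We also need a standard finiteness property of term equations (compare [LMM88]).

**Lemma 18.** *Let $\Theta$ be a set of finite disjunctions of equations between terms, over a fixed finite set of variables. Then some finite subset of $\Theta$ has the same solutions in $\hat H$ as $\Theta$.*

*Proof:* We use induction on the number of variables. If all valuations satisfy $\Theta$, take the empty subset. Otherwise choose $\theta\in\Theta$ which some valuation falsifies. No equation of $\theta$ has the form $t=t$.

By Lemma 15, each step of the unification algorithm preserves the set of solutions in $\hat H$. So each equation $e$ of $\theta$ either has no solutions, or its solutions are exactly the instances of a unifier $\sigma_e$ that eliminates at least one variable.

In the second case, the induction hypothesis gives a finite $\Theta_e\subseteq\Theta$ such that $\sigma_e(\Theta_e)$ and $\sigma_e(\Theta)$ have the same solutions. Then $\{\theta\}\cup\bigcup_e\Theta_e$ is the required subset. $\Box$

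## 9 Recipes, and why finitely many are enough

We will show that the truth of a first-order formula at a tuple depends only on boundedly many generations of its ancestors, and in the same way in $Chase$ and in $M_\infty$.

**Definition 19.** For a tuple $\bar a$ over $\hat H$, let $Anc_s(\bar a)$ be the set of all $a_i.\pi$ with $|\pi|\le s$.

For tuples of equal length, write $\bar a\cong_s\bar a'$ if the following hold for all $i,l$ and all paths $\pi,\pi'$ of length at most $s$:

- $a_i.\pi$ and $a'_i.\pi$ are both undefined or have the same top symbol;
- $a_i.\pi=a_l.\pi'$ iff $a'_i.\pi=a'_l.\pi'$.

On tuples of a given length, $\cong_s$ has finitely many classes. Unlike $\equiv_s$, it ignores colors and records equalities.

**Observation 20.** *If $h:K|Anc_{s+1}(\bar a)\to K'$ is an injective homomorphism, then $\bar a\cong_sh(\bar a)$.*

Indeed, $h$ fixes constants, and by Lemma 16 it preserves the top symbols and the parents of the other elements of $Anc_s(\bar a)$.

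**Definition 21.** Let $\bar a$ be a tuple from $Chase$ and let $s\ge1$. Take a variable $x_e$ for each non-constant $e\in Anc_s(\bar a)$, and put $x_c=c$ for constants. Let $B$ be the algebra of terms over these variables.

The *formal chase* $F_s(\bar a)$ is the least closed set over $B$ which contains $P_f(x_e,x_{p_1},\ldots,x_{p_r})$ for each $e=f(p_1,\ldots,p_r)$ in $Anc_{s-1}(\bar a)$.

Suppose $\bar a'$ is a tuple from $K'$ with $\bar a'\cong_s\bar a$. Then $x_{a_i.\pi}\mapsto a'_i.\pi$ defines a homomorphism of algebras $ev_{\bar a'}:B\to\hat H$. By Lemma 16 it sends the generating atoms of $F_s(\bar a)$ into $K'$. Since $K'$ is closed, **$ev_{\bar a'}$ maps $F_s(\bar a)$ into $K'$.**

**Lemma 22.** *Let $S$ be a finite set of elements of $Chase$ containing $\bar a$, and let $s>w|S|$. There is a homomorphism $\tau:Chase|S\to F_s(\bar a)$ such that $\tau(a_i)=x_{a_i}$ for each $i$, and $ev_{\bar a}(\tau(b))=b$ for each $b\in S$.*

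*Proof:* By Lemma 6 we may enlarge $S$ to a supported set with fewer than $s$ elements. We use Definition 7 with the algebras $H$ and $B$, the closed set $F_s(\bar a)$, and $Z=\{(ev_{\bar a}(t),t):t\in B\}$.

Let $X$ consist of the elements reachable from $\bar a$ by passing to parents, zero or more times, without leaving $S$. Then $X\subseteq Anc_{s-1}(\bar a)$. Put $\tau(e)=x_e$ for $e\in X$. This function is good, since the generating atoms of $F_s(\bar a)$ provide the required copies.

Add the other elements $b$ of $S$ to the domain in order of non-decreasing height. If $b$ is a constant, put $\tau(b)=b$. Otherwise the immortal arguments of its only parenthood atom are in $S$ and have smaller height, so they are already in the domain. By the Copying Lemma this atom has a $\tau$-copy. Let $\tau(b)$ be the first argument of the copy.

At each moment the domain contains all those parents of its members that belong to $S$. So copies chosen earlier remain copies, and $\tau$ remains good. In the end $(b,\tau(b))\in Z$ for each $b\in S$, and $\tau$ is a homomorphism by the Copying Lemma. $\Box$

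So any finite configuration around $\bar a$ can be rebuilt around $\bar a'$. But the rebuilding may accidentally identify two elements, and whether it does may depend on arbitrarily remote ancestors of $\bar a'$. Lemma 18 removes this problem.

**Lemma 23 (Extension Lemma).** *For all $k$ and $m$ there is an $m'$ with the following property. If $\bar a$ and $\bar a'$ are $k$-tuples from $K$ and $K'$ with $\bar a\cong_{m'}\bar a'$, then for each $b$ in $K$ there is a $b'$ in $K'$ with $\bar ab\cong_m\bar a'b'$.*

*Proof:* Fix $s$ such that $s>w\,|Anc_{m+1}(\bar ab)|$ for every $(k+1)$-tuple $\bar ab$.

Let $\kappa$ be a $\cong_s$-class of $k$-tuples which contains a tuple from $Chase$. All its tuples from $Chase$ have the same formal chase, up to the obvious renaming of variables. Let $B_\kappa$ be the underlying algebra of terms. Let $\mu$ be a $\cong_m$-class of $(k+1)$-tuples.

Call a finite set $Y\subseteq B_\kappa$ a *recipe* for $(\kappa,\mu)$ if the following holds for both choices of $K'$ and each $\bar a'\in\kappa$ from $K'$:

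> if $ev_{\bar a'}$ is injective on $Y$, then $\bar a'b'\in\mu$ for some $b'$ in $K'$.

We say that $Y$ *works* for $\bar a'$ if $ev_{\bar a'}$ is injective on $Y$.

**Each extension in $Chase$ comes from a recipe.** Let $\bar a\in\kappa$ and $\bar ab\in\mu$ be from $Chase$. Apply Lemma 22 to $S=Anc_{m+1}(\bar ab)$, and put $Y=\tau(S)$. Since $ev_{\bar a}\circ\tau$ is the identity, $\tau$ is injective and $Y$ works for $\bar a$.

If $Y$ works for $\bar a'$, then $ev_{\bar a'}\circ\tau$ is an injective homomorphism $Chase|S\to K'$ sending $\bar a$ to $\bar a'$. By Observation 20, it sends $\bar ab$ to a tuple in $\mu$. So $Y$ is a recipe.

**Finitely many recipes suffice.** A recipe $Y$ fails to work exactly when the valuation satisfies the disjunction of the equations $t=t'$, over distinct $t,t'\in Y$. Apply Lemma 18 to these disjunctions. We obtain finitely many recipes for $(\kappa,\mu)$ such that, whenever any recipe for $(\kappa,\mu)$ works for a tuple, one of the selected ones does.

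There are finitely many pairs $(\kappa,\mu)$. Let $\ell$ bound the heights of all terms in all selected recipes, and put $m'=s+\ell$.

**Whether a selected recipe works for $\bar a$ depends only on the $\cong_{m'}$-class of $\bar a$.** Consider an equation between terms of height at most $\ell$. By Lemma 15 it is either unsolvable or equivalent to a conjunction of equations $x=u$, where $x$ is a variable and $u$ has height at most $\ell$.

Such an equation prescribes top symbols for some ancestors of the value of $x$, within distance $\ell$. It also requires some of these ancestors to equal values of variables. Under $ev_{\bar a}$, all these conditions concern paths from $\bar a$ of length at most $s+\ell$.

The three statements in bold prove the Lemma for $K=Chase$. If $K=M_\infty$, first use Lemma 17 and Observation 20 to replace $\bar ab$ by a $\cong_{\max(m,m')}$-equivalent tuple from $Chase$. $\Box$

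**The main body of the proof of Theorem 2, for sticky theories.** In view of Lemma 14, only elementarity remains. We show by induction that for each first-order formula $\psi(\bar x)$ there is an $m$ such that, for all $\bar a$ from $K$ and $\bar a'$ from $K'$,
$$\bar a\cong_m\bar a'\quad\text{implies}\quad\bigl(K\models\psi(\bar a)\iff K'\models\psi(\bar a')\bigr).$$

We may assume that constants occur only in equalities $x=c$. For equalities, $m=0$ suffices.

For a relational atom take $m>w|\bar x|$. Suppose the atom holds for $\bar a$ in $Chase$. Apply Lemma 22 to the set of entries of $\bar a$, and then apply $ev_{\bar a'}$. This shows that the atom holds for $\bar a'$. If the atom holds for $\bar a$ in $M_\infty$, first move $\bar a$ to $Chase$ by Lemma 17 and Observation 20. The converse implication is symmetric.

Boolean connectives are immediate, and the existential quantifier is handled by the Extension Lemma.

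Finally, take $K=Chase$, $K'=M_\infty$ and $\bar a'=\bar a$. $\Box$

## 10 From Joinless Logic to frontier-guarded rules

Let now $\mathcal T$ be frontier-guarded, in the form of Section 4. We use the familiar idea of linearizing guarded rules by turning types into predicates (see, e.g., [GMP14]). We need it to preserve $Chase$ up to isomorphism, so we give the details.

Let $k\ge1$ bound the number of variables in a rule. A tuple from $Chase$ is *guarded* if it is empty or its entries occur together in one atom. The *type* of a tuple is the set of constant-free conjunctive queries, with at most $k$ quantified variables, which it satisfies in $Chase$. These queries need not use all their free variables. For each length there are finitely many types.

**Lemma 24.** *Let $a=f(\bar p)$ and $a'=f(\bar p')$ be elements of $Chase$. Suppose $\bar p$ and $\bar p'$ have the same type and the same equalities between entries. Then $a\bar p$ and $a'\bar p'$ have the same type.*

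*Proof:* Let $V$ be the set of entries of $\bar p$. Let $U$ be the set of elements of $Chase$ having $a$ as a subterm, including $a$ itself. Call an atom *inner* if it has an argument in $U$.

An inner atom other than $P_f(a,\bar p)$ can only be derived with some frontier variable mapped to $U$. The guard is then inner, and the new element, if there is one, lies in $U$. By induction, all arguments of inner atoms lie in $U\cup V$. So we can define $\sigma$ on $U\cup V$ by $\sigma(p_i)=p'_i$, and by $\sigma(g(\bar t))=g(\sigma(\bar t))$ for $g(\bar t)\in U$.

Suppose a valuation $v$ satisfies a conjunction $\Phi$ in $Chase$, with at most $k$ variables sent outside $U\cup V$. Suppose also that $\sigma$ maps the inner atoms of $v(\Phi)$ into $Chase$. The remaining atoms have no arguments in $U$. They form a query in the type of $\bar p$, which therefore holds for $\bar p'$. Hence:

> $(**)$ $\Phi$ is satisfied by a valuation that agrees with $\sigma\circ v$ on the variables sent by $v$ to $U\cup V$.

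The map $\sigma$ sends $P_f(a,\bar p)$ to $P_f(a',\bar p')$. Applying $(**)$ to rule bodies, by induction on derivations, we see that $\sigma$ maps all inner atoms into $Chase$. Applying it to the queries in the type of $a\bar p$, we see that they hold for $a'\bar p'$. The converse is symmetric. $\Box$

Introduce a predicate $G_\theta$ for each type $\theta$ of a guarded tuple without repetitions. Let $C^+$ be $Chase$ expanded by the atom $G_\theta(\bar a)$ for each such tuple $\bar a$ and its type $\theta$.

Let $\mathbb D'$ consist of the atoms of $C^+$ over constants, including the nullary ones. Let $\mathcal T'$ consist of the following joinless rules, where $\bar x$ are distinct variables.

1. All Datalog rules with body $G_\theta(\bar x)$ that are true in $C^+$.
2. A rule $G_\theta(\bar x)\Rightarrow\exists z\,G_{\theta'}(z,\bar x)$ for each query $\exists z\,P_f(z,\bar y)$ in $\theta$ such that $\bar x$ lists the variables of $\bar y$ in order of first occurrence. Here $\theta'$ is the type of the extended tuple, which is well defined by Lemma 24.

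Different pairs $f,\bar y$ give different rules, since $\theta'$ contains the unique parenthood atom of $z$.

**Lemma 25.** *The Skolem chase of $\mathcal T',\mathbb D'$ is isomorphic to $C^+$.*

*Proof:* When a rule of the second kind is applied, name the new element $f(\bar p)$, where $\bar p$ is the value of $\bar y$. By induction, all derived atoms become atoms of $C^+$ under this naming. The naming is injective, since $f(\bar p)$ determines the value of $\bar x$, its type, and the rule.

Conversely, rules of the first kind derive from $G_\theta(\bar a)$ all atoms of $C^+$ over the entries of $\bar a$. So it suffices to derive, for each atom of $Chase$, a $G$-atom containing its arguments. We use induction on its derivation under $\mathcal T$.

Atoms of $\mathbb D$, and the empty tuple, are covered by $\mathbb D'$. The head of a Datalog rule is covered together with its guard. For a parenthood atom, the parents are covered together with the guard, and we apply a rule of the first kind followed by one of the second. $\Box$

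Apply the joinless case of Theorem 2 to $\mathcal T',\mathbb D'$. We get finite structures $M_n$ and strong onto homomorphisms $q_n:C^+\to M_n$.

**Lemma 26.** *$M_n\models\mathcal T$ for all but finitely many $n$.*

*Proof:* Suppose $v$ satisfies in $M_n$ the body $\Phi$ of a rule with frontier $\bar y$. Since $q_n$ is strong onto, the guard gives a guarded tuple $\bar p$ with $q_n(\bar p)=v(\bar y)$. Let $\bar a$ be $\bar p$ without repetitions, and let $\theta$ be its type. Obtain $\Phi'$ from $\Phi$ by replacing $y_i$ with a fresh variable $x_l$ whenever $p_i=a_l$.

The existential closure of $G_\theta(\bar x)\wedge\Phi'$ is true in $M_n$. There are finitely many queries of this form. So, by Lemma 4, for all large $n$ each one that is true in $M_n$ is true in $C^+$.

It follows that $\theta$ contains the query $\Phi'$ with free variables $\bar x$. So the body of the rule can be satisfied in $Chase$ with the frontier sent to $\bar p$. Then the head holds for $\bar p$ in $Chase$, and hence for $v(\bar y)$ in $M_n$. $\Box$

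Discard the finitely many bad $M_n$, which does not change the limit, and forget the new predicates. This ends the proof of Theorem 2. $\Box$

## 11 What cannot be hoped for

### 11.1 Three examples

**Inequalities cannot be allowed.** Take the example from the Introduction, whose Chase is a path $t_0=c,t_1,t_2,\ldots$. Let $h$ map it into a finite model. Choose $i<j$ with $h(t_i)=h(t_j)$ and with $i$ least. Either $i=0$, or $h(t_i)$ has two different predecessors. So every finite model satisfies
$$\exists x\,E(x,c)\ \vee\ \exists x,y,v\,\bigl(E(x,v)\wedge E(y,v)\wedge x\ne y\bigr),$$
and $Chase$ does not. This classical lasso argument also drives the counterexample of [OT26].

**Theorem 1.2 fails for sticky theories.** Add the rule $E(x,v)\wedge E(y,v)\Rightarrow R(x,y,v)$. The theory is sticky, with only the last position of $R$ immortal. In $Chase$, and so in each closed-world model, the first two arguments of every $R$-atom are equal. Hence predecessors are unique in such models.

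By the previous example, all finite closed-world models satisfy $\exists x\,E(x,c)$, which is false in $Chase$. So for sticky theories "onto" cannot be improved to "strong onto" in Theorem 2.

**FC alone does not give Theorem 1.1.** Take the rules $E(x,y)\Rightarrow\exists z\,E(y,z)$ and $E(x,y)\Rightarrow E(y,y)$, together with transitivity of $E$. Closing any database under the two Datalog rules gives a finite model contained in its Chase, so the theory is FC.

For the database $\{E(c,c)\}$, the structure $Chase$ is $(\mathbb N,\le)$. The sentence $\exists y\forall x\,E(x,y)$ is false there. It is true in each finite onto image: choose a preimage of each element, and let $y$ be the image of the largest one.

### 11.2 Proof of Theorem 3

Take the database $\{Tree(c)\}$ and the rules
$$Tree(x)\wedge Tree(y)\Rightarrow\exists z\,P(z,x,y),\qquad P(z,x,y)\Rightarrow Tree(z).$$
The elements of $Chase$ are the finite binary trees. Let $sub_0(t)$ and $sub_1(t)$ be the two parents of $t$, with $sub_0(c)=sub_1(c)=c$. Let $bit(c)=0$, and $bit(t)=1$ for all other $t$. The relations $y=sub_b(x)$ and $bit(x)=b$, for $b=0,1$, have positive definitions.

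By induction on $k$ we construct:

- a surjection $\nu_k$ from trees to $\{0,\ldots,tow(k)-1\}$;
- *entries* $t[i]$ of each tree $t$, for $i<tow(k)$, such that each sequence of $tow(k)$ trees is the sequence of entries of some tree;
- positive formulas defining, in $Chase$, the relations $\nu_k(x)<\nu_k(y)$, $\nu_k(x)\le\nu_k(y)$ and $y=x[\nu_k(u)]$.

For $k=0$ put $\nu_0=0$ and $t[0]=t$. The formulas are $P(x,x,x)$, $x=x$ and $y=x$.

For the induction step, let $i,j$ be variables read through $\nu_k$. Every first-order statement about their order can be written positively, since the negation of $i<j$ is $j\le i$. Put
$$\nu_{k+1}(t)=\sum_{i<tow(k)}bit(t[i])\,2^i.$$
Then $\nu_{k+1}(x)<\nu_{k+1}(y)$ is expressed by
$$\exists i\,\Bigl(bit(x[i])=0\ \wedge\ bit(y[i])=1\ \wedge\ \forall j\,\bigl(j\le i\ \vee\ bit(x[j])=bit(y[j])\bigr)\Bigr).$$
For $\le$, add a disjunct saying that all the bits agree.

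The new entry of $t$ with index $\sum b_i2^i$ is obtained by applying $sub_{b_0},sub_{b_1},\ldots$ to $t$, in this order. Any sequence of new entries can be realized by attaching its members to the leaves of a full binary tree of depth $tow(k)$.

The tree $y$ is the new entry of $x$ with index $\nu_{k+1}(u)$ iff there are trees $v,v'$ such that, for all $i,j$:

- $v'[i]=sub_{bit(u[i])}(v[i])$;
- $i$ is not the first index, or $v[i]=x$;
- $i$ is not the last index, or $v'[i]=y$;
- $j\ne i+1$, or $v[j]=v'[i]$.

Here the brackets denote the old entries, so this is a positive formula. Each step uses a bounded number of copies of the previous formulas. The lengths are therefore $2^{O(k)}$.

Let $Less_k(x,y)$ be the formula defining $\nu_k(x)<\nu_k(y)$, and let $\varphi_k=\exists x\,Less_k(x,x)$. This sentence is false in $Chase$.

An onto homomorphism $h$ to a structure with fewer than $tow(k)$ elements identifies two trees $a,b$ with $\nu_k(a)<\nu_k(b)$. Since $h$ preserves positive formulas, $Less_k(h(a),h(a))$ holds in this structure. So $\varphi_k$ is true there. $\Box$
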